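# Logconcavity of the Bayesian Bootstrap Density of the Multidimensional Mean: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $n$ observations in $\mathbb R^d$ whose convex hull has nonempty interior. Choudhuri (1998a, b) showed that the Bayesian bootstrap (BB) distribution of the mean functional then has a logconcave Lebesgue density, so that its high density contours are convex credible sets. His proof rests on the Prékopa–Borell characterization of logconcave measures.

This paper proves the same theorem from Fubini's theorem and the definition of a convex set. The density is proportional to the volume of a section of a simplex. For sections of compact convex sets, midpoint logconcavity holds trivially up to a finite constant $C$. Intersecting a set with its reflections shows that the best such constant satisfies $C\le\sqrt C$, and hence $C\le 1$. No induction on the dimension, transport map or form of the Brunn–Minkowski inequality is used.

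## 1. Introduction

Let $X_1,\dots,X_n$ be observations from an unknown distribution on $\mathbb R^d$, and let $\mu(F)=\int x\,dF(x)$ denote the mean functional. The Bayesian bootstrap of Rubin (1981) describes the uncertainty about the unknown distribution by the random probability

$$D_n=\sum_{i=1}^n W_i\delta_{X_i},$$

where $(W_1,\dots,W_n)$ is independent of the data and uniform on

$$\Omega_n=\Big\{w\in\mathbb R^n:\ w_i\ge0,\ \sum w_i=1\Big\}.$$

The data are held fixed throughout. The law of $\mu(D_n)=\sum W_iX_i$ is the BB distribution of the mean and is denoted by $\Lambda_{n,X}$.

A credible set for the mean should be a central part of $\Lambda_{n,X}$. When $d>1$, quantiles do not provide one. The main theorem of Choudhuri (1998a, Theorem 2.2; see also 1998b) resolves this: if the convex hull of the data has nonempty interior, then $\Lambda_{n,X}$ has a logconcave density, and the high density contours can be used.

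This paper gives a short and self-contained proof of that theorem under the same hypothesis. The idea is to begin with an inequality that is obvious but has a poor constant, and then let the inequality improve its own constant.

Section 2 reviews the earlier proofs and records what is borrowed from them. Section 3.1 contains the theorem and its complete proof. Sections 3.2 and 3.3 give extensions, which the proof does not need. Section 4 compares the argument with the earlier ones.

## 2. Logconcavity of the BB Distribution: A Historic Review

The results in this section are quoted for comparison only. None is used later.

### 2.1 Logconcave measures and sections of convex sets

A probability $P$ is called logconcave if $P\{(1-t)A+tB\}\ge P(A)^{1-t}P(B)^t$ for all compact sets $A,B$ and all $0<t<1$.

**RESULT 2.1.** (*Prékopa 1973, Borell 1975*) A probability on $\mathbb R^k$ that is not concentrated on a hyperplane is logconcave if and only if it has a logconcave Lebesgue density.

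Choudhuri (1998a) quotes this from Dharmadhikari and Joag-Dev (1988, Theorem 2.8) and applies it in both directions. It first shows that the law of the weights is logconcave. This property passes to the linear image $\Lambda_{n,X}$. After non-singularity has been checked, the converse direction produces the density. The difficulty thus lies inside Result 2.1.

A second route identifies the density with a B-spline, that is, with the normalized volume of a section of a simplex. This description goes back to Curry and Schoenberg (1966) for $d=1$ and to de Boor (1976) in general; see also Karlin, Micchelli and Rinott (1986). One then applies the following form of the Brunn–Minkowski inequality (see Gardner 2002).

**RESULT 2.2.** (*Brunn*) Let $m\ge1$. The $m$-th root of the volume of parallel $m$-dimensional sections of a compact convex set is concave on the set where the sections are nonempty.

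It also suffices to apply the theorem of Prékopa (1973) that marginals of logconcave functions are logconcave. Its short proofs first reduce, by induction, to integration over one variable. They then use level sets (Brascamp and Lieb 1975), monotone transport, or a doubling of variables. Saumard and Wellner (2014, Section 3.1.3) present the last two.

### 2.2 The doubling argument

The doubling proof is the closest to ours. It comes from an unpublished 1974 manuscript of Brascamp and Lieb and appears in Simon (2011). It writes a product of two values of a marginal as an integral of marginals of symmetric functions, and then treats the symmetric case by a separate lemma.

We borrow this identity, as well as the description of the density by sections. Applying an inequality with its best constant to products of reflected translates is also a known device, used in Ball's convolution argument for the Brascamp–Lieb constant (see Barthe 1998). The passage from midpoint concavity to concavity under a boundedness condition goes back to Jensen (1906).

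The contribution here is the observation that the symmetric case needs no separate proof. It follows from the very inequality being proved, with the square root of the constant. We know of no earlier appearance of this step. The statements of Lemmas 3.1 and 3.2 below are classical, being consequences of Result 2.2.

## 3. The BB Distribution of the Mean Functional

### 3.1 The exact BB density

**DEFINITION 3.1.** A function $g:\mathbb R^d\to[0,\infty)$ is *logconcave* if

$$g((1-t)x+ty)\ \ge\ g(x)^{1-t}g(y)^t,\qquad x,y\in\mathbb R^d,\quad 0<t<1.$$

**THEOREM 3.1.** *Suppose that the convex hull of $X_1,\dots,X_n$ has nonempty interior in $\mathbb R^d$. Then $\Lambda_{n,X}$ is absolutely continuous and has a logconcave Lebesgue density $g$.*

By Definition 3.1, every contour $\{g\ge c\}$ is then convex. This is the strong unimodality needed for credible sets. Two lemmas prepare the proof.

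Let $m\ge1$, and let $|\cdot|$ denote Lebesgue measure. For a compact convex set $K\subset\mathbb R^d\times\mathbb R^m$, possibly empty, put

$$K(x)=\{u\in\mathbb R^m:(x,u)\in K\},\qquad g_K(x)=|K(x)|.$$

If $b\in K(y)$ and $0\le t\le 1$, convexity shows that $K((1-t)x+ty)$ contains $(1-t)K(x)+tb$. Hence

$$g_K((1-t)x+ty)\ \ge\ (1-t)^m g_K(x)\qquad\text{whenever } g_K(y)>0. \tag{3.1}$$

**LEMMA 3.1.** *For every compact convex $K$ and all $x,y\in\mathbb R^d$, with $z=(x+y)/2$,*

$$g_K(x)\,g_K(y)\le g_K(z)^2.$$

PROOF: Fix $x$ and $y$. Let $C\ge0$ be the smallest constant such that

$$g_K(x)\,g_K(y)\le C\,g_K(z)^2\qquad\text{for all compact convex } K\subset\mathbb R^d\times\mathbb R^m. \tag{3.2}$$

This constant is finite. Indeed, if the left side is positive, (3.1) gives $g_K(z)\ge2^{-m}g_K(x)$ and $g_K(z)\ge2^{-m}g_K(y)$, so $C\le4^m$.

Given $K$ and $s\in\mathbb R^m$, consider the compact convex set $K_s=K\cap\big((x+y,s)-K\big)$. Its sections at $x$, $y$ and $z$ are

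$$K_s(x)=K(x)\cap(s-K(y)),\qquad K_s(y)=s-K_s(x),\qquad K_s(z)=K(z)\cap(s-K(z)).$$

The first two have the same volume. So (3.2), applied to $K_s$, gives

$$g_{K_s}(x)\le\sqrt C\,g_{K_s}(z).$$

Now integrate over $s$. By Fubini's theorem, $\int|A\cap(s-B)|\,ds=|A|\,|B|$ for compact $A,B\subset\mathbb R^m$. Therefore

$$g_K(x)\,g_K(y)=\int g_{K_s}(x)\,ds\ \le\ \sqrt C\int g_{K_s}(z)\,ds=\sqrt C\,g_K(z)^2.$$

Thus (3.2) holds with $\sqrt C$ in place of $C$. By minimality $C\le\sqrt C$, and so $C\le1$. □

**LEMMA 3.2.** *For every compact convex $K$, the function $g_K$ is logconcave.*

PROOF: We may assume that $g_K(x)$ and $g_K(y)$ are positive. For $0\le t\le1$, put

$$\phi(t)=\log g_K((1-t)x+ty)-(1-t)\log g_K(x)-t\log g_K(y).$$

By (3.1), with $x$ and $y$ interchanged when $t>1/2$, we have $g_K\ge2^{-m}\min\{g_K(x),g_K(y)\}$ on the segment from $x$ to $y$. Hence $a=\inf\phi$ is finite.

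By Lemma 3.1, $\phi$ is midpoint concave, and $\phi(0)=\phi(1)=0$. Every $t\in[0,1]$ is the midpoint of an endpoint and some point of $[0,1]$, so $\phi(t)\ge a/2$. Hence $a\ge a/2$, which means that $\phi\ge0$. □

**Proof of Theorem 3.1.** The vector $W'=(W_1,\dots,W_{n-1})$ is uniform on the simplex

$$S=\Big\{w\in\mathbb R^{n-1}:w_i\ge0,\ \sum w_i\le1\Big\},$$

and $\mu(D_n)=X_n+AW'$, where $A$ is the $d\times(n-1)$ matrix with columns $X_i-X_n$. The data do not lie in a hyperplane, so $A$ has rank $d$. Put $m=n-1-d$.

If $m=0$, then $A$ is invertible and $\mu(D_n)$ is uniform on a simplex, so its density is logconcave.

If $m\ge1$, choose an $m\times(n-1)$ matrix $B$ whose rows complete those of $A$ to a basis of $\mathbb R^{n-1}$. Then $w\mapsto(X_n+Aw,\,Bw)$ is an affine bijection. Hence $(\mu(D_n),BW')$ is uniform on the image $K\subset\mathbb R^d\times\mathbb R^m$ of $S$, which is a compact convex set of positive volume. By Fubini's theorem, $\mu(D_n)$ has the density $g_K/|K|$. This is logconcave by Lemma 3.2. □

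### 3.2 Singular data and linear functionals

The extensions in Sections 3.4 and 3.5 of Choudhuri (1998a) follow from the theorem as they do there.

**COROLLARY 3.1.** *Let $\psi:\mathbb R^d\to\mathbb R^q$ be measurable, and suppose that the affine hull $H$ of $\psi(X_1),\dots,\psi(X_n)$ has dimension $r\ge1$. Then $\int\psi\,dD_n$ has a logconcave density with respect to the $r$-dimensional Lebesgue measure on $H$.*

PROOF: Let $L:H\to\mathbb R^r$ be an affine isometry and put $Y_i=L(\psi(X_i))$. The weights add up to one, so $L(\int\psi\,dD_n)=\sum W_iY_i$. The $Y_i$ affinely span $\mathbb R^r$, so their convex hull has nonempty interior. Apply Theorem 3.1 to them. □

Taking $\psi(x)=x$ covers data that lie in a hyperplane and are not all equal.

### 3.3 Extension to other weights

The same argument works with functions in place of sets.

**PROPOSITION 3.1.** *Suppose that the convex hull of the data has nonempty interior. Let $W^*$ be a random point of $\Omega_n$ whose first $n-1$ coordinates have a bounded, Borel, logconcave density vanishing outside $S$. Then $\sum W_i^*X_i$ has a logconcave density.*

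PROOF: Use the change of variables from the proof of Theorem 3.1, which settles the case $m=0$. For $m\ge1$, it suffices to show that $g_f(x)=\int f(x,u)\,du$ is logconcave for every bounded, Borel, logconcave $f$ on $\mathbb R^d\times\mathbb R^m$ with bounded support.

Put $M(x)=\sup_u f(x,u)$. If $g_f(x),g_f(y)>0$ and $0<t<1$, then for all $u,b\in\mathbb R^m$,

$$f\big((1-t)x+ty,\ (1-t)u+tb\big)\ \ge\ f(x,u)\,\{f(y,b)/M(x)\}^t.$$

Integrating over $u$ and taking the supremum over $b$ gives

$$g_f((1-t)x+ty)\ \ge\ (1-t)^m\{M(y)/M(x)\}^t\,g_f(x).$$

This bound replaces (3.1). Together with its version for $x$ and $y$ interchanged, it shows that the best constant in (3.2), now taken over all such $f$, is at most $4^m$. It also bounds $g_f$ away from zero on the segment from $x$ to $y$.

In place of $K_s$, take $f_s(\xi,u)=f(\xi,u)f(x+y-\xi,s-u)$. This function belongs to the same class, and

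$$g_{f_s}(x)=g_{f_s}(y),\qquad \int g_{f_s}(x)\,ds=g_f(x)g_f(y),\qquad \int g_{f_s}(z)\,ds=g_f(z)^2.$$

The proofs of Lemmas 3.1 and 3.2 now apply without change. □

This covers Dirichlet weights with all parameters at least one. It is a version of Corollary 2.1 of Choudhuri (1998a), with the hypothesis placed on the density of the weights rather than on their law.

## 4. Comparison with the Earlier Proofs

Theorem 3.1 follows quickly once Result 2.1, Result 2.2 or Prékopa's theorem is granted. A fair comparison must therefore include the proof of the quoted result. Table 4.1 lists what the shortest arguments known to us require in order to reach Lemma 3.2.

**Table 4.1.** *Ingredients of self-contained proofs that $g_K$ is logconcave.*

| Method | Preliminary reduction | Remaining work |
|---|---|---|
| Level sets | Pass to logconcave functions; induct on $m$ | Equalize two suprema; layer-cake formula; one-dimensional Brunn–Minkowski inequality; arithmetic–geometric mean inequality |
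| Transport | Pass to logconcave functions; induct on $m$ | Construct and differentiate monotone maps; change variables; arithmetic–geometric mean inequality |
| Boxes (Hadwiger and Ohmann; see Gardner 2002) | Approximate by unions of boxes; induct on their number | Cut by hyperplanes in matching proportions; arithmetic–geometric mean inequality |
| Doubling | Pass to logconcave functions; induct on $m$; approximate | Fubini identity; layer-cake formula; lemma for the symmetric case; passage from midpoints to all $t$ |
| Section 3.1 | None | The inclusion behind (3.1); Fubini identity; passage from midpoints to all $t$ |

The proofs that induct on $m$ pass to functions because integrating out one variable turns an indicator into a more general function. The present proof handles all $m$ variables at once and uses only convex sets. Each of the earlier proofs also establishes a sharp inequality in a base case, whereas here the crude bound (3.1) is the only geometric input.

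Relative to the doubling proof, we keep the Fubini identity and the passage from midpoints. The induction, the approximation, the layer-cake formula and the lemma for the symmetric case are all replaced by the inequality $C\le\sqrt C$.
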